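# A SHORT PROOF OF FAST STREAMING CLUSTERING VIA LIFTED CENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that a coreset for Euclidean $(k,z)$-clustering can be maintained on an insertion-only stream with update time polylogarithmic in $k$, using a number of words that does not grow with the stream. Its proof uses two sampling stages, a reduction to medoids, two constrained clustering problems, and a coarse quadtree.

We give a proof with one sampling stage and none of the other components. Raise each center of an approximate solution into one extra dimension, to a height determined by the weight of its cluster. The distance from any point to these lifted centers then determines its sensitivity within a factor $O(k)$, and a binary search along one line estimates that distance well enough. The leading term of the update time improves to $O(d+\log k)$. The proof uses two standard offline algorithms and no earlier streaming theorem.

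## 1 INTRODUCTION

A streaming algorithm sees its input once and can retain only a small part of it. For clustering, it usually retains a *coreset*: a weighted point set on which every choice of centers costs almost what it costs on the input. Two resources matter, the memory that holds the coreset and the time spent on each arrival.

Memory is well understood. Merge-and-reduce (Bentley & Saxe, 1980; Har-Peled & Mazumdar, 2004) adapts offline constructions to streams of length $n$ with a $\mathrm{polylog}(n)$ overhead. Cohen-Addad et al. (2023) lowered the overhead to $\mathrm{polylog}(\log n)$ by first sampling each point according to its *sensitivity*, the largest share of the cost that it can carry. Wang et al. (2026) made the number of words independent of $n$ by storing points at low precision.

The slow step in these sampling algorithms is estimating the sensitivity, which is a maximum over all sets of centers. Anonymous (2027) obtains fast updates by an argument that also appears in Cohen-Addad et al. (2025). That argument restricts centers to input points, guesses the center serving the new point, and approximately solves a constrained clustering problem for each guess. It then repeats the analysis on a quadtree to obtain a faster preliminary filter. The maximizing centers are thus sought separately for each point, which suggests a question:

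*Can one set of $k$ centers witness the sensitivities of all points at once?*

### 1.1 Our Contributions

We show that it can, up to a factor $O(k)$, if the centers may leave the input space. This gives a short proof of the main theorem of Anonymous (2027), their Theorem 1.1.

**$(k,z)$-Clustering.** Fix an integer $z\ge1$. For a weighted set $S$ and centers $C$, let $\mathrm{cost}(S,C)=\sum_{y\in S}w(y)\,\mathrm{dist}(y,C)^z$. We call $S$ a $(1+\varepsilon)$-coreset of $X$ if $\mathrm{cost}(S,C)=(1\pm\varepsilon)\,\mathrm{cost}(X,C)$ whenever $|C|\le k$. Input points lie in $[\Delta]^d$, and a word has $\Theta(L)$ bits, where $L=\lceil\log_2(2nd\Delta)\rceil$.

**Theorem 1.1** (Restated in Theorem 3.1). *For every $\varepsilon\in(0,1)$, one pass over $n$ points of $[\Delta]^d$ suffices to maintain, with probability at least $0.99$, a $(1+\varepsilon)$-coreset of every prefix, using*

$$O(d+\log k)+\frac{\mathrm{poly}(d,k,1/\varepsilon,L)}{n}$$

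*amortized update time and*

$$O\!\left(\frac{dk}{\min(\varepsilon^4,\varepsilon^{2+z})}\right)\cdot\left(1+\frac{\mathrm{polylog}(dk/\varepsilon)}{L}\right)$$

*words of space.*

The update time of Anonymous (2027) is $O(d\log k)+\log^2k\cdot\mathrm{polylog}(L)+o_{d,k}(1)$. For $\Delta=\mathrm{poly}(n)$, as assumed there, our lower-order term is at most $n^{-1/2}$ once $n\ge\mathrm{poly}(d,k,1/\varepsilon)$. Their analysis needs such a condition for its filter to shorten the stream.

Their space bound is printed with a plain $O$, but the bound they derive, Corollary E.10, has $\tilde O$. Theorem 1.1 gives that bound for all parameters, and gives the plain $O$ once $L\ge\mathrm{polylog}(dk/\varepsilon)$. For smaller $L$, neither proof removes the logarithmic factors, which already occur in the offline coresets. In both algorithms the coreset consists of rounded input points.

| | Anonymous (2027) | This paper |
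|---|---|---|
| Sensitivity estimates | Two, by constrained medoids clustering | One, by a nearest neighbor query |
| Points left by the fast stage | $n^{1-\Omega(1)}$ | $\mathrm{poly}(d,k,1/\varepsilon,L)$ |
| Low-space storage | Cited from Wang et al. (2026) | Proved in Lemma D.1 |
| Leading update time | $O(d\log k)+\log^2k\cdot\mathrm{polylog}(L)$ | $O(d+\log k)$ |

Figure 1: The two proofs compared.

**Earlier ideas.** To our knowledge, the two-sided estimate by lifted centers (Lemma B.2) and its use as the only sampling rule are new. The remaining lemmas adapt known arguments, and we prove them for completeness.

- The sensitivity upper bound (Lemma B.1) is that of Langberg & Schulman (2010) and Varadarajan & Xiao (2012).
- The loop between sampling and merge-and-reduce, and the arguments for Lemmas B.3 and C.2, are due to Cohen-Addad et al. (2023).
- Lemma C.1 follows Charikar et al. (2023), who cluster offline by projecting onto a line and preserving only the distances between $k$ centers. Kleinberg (1997) used random lines for nearest neighbor search.
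- Rounded offsets appear in Cohen-Addad et al. (2023) and Zhu et al. (2024). Sharing one set of centers among all levels, as in Lemma D.1, is due to Cohen-Addad et al. (2025) and Wang et al. (2026).
- Representing an additive penalty by an extra coordinate is familiar from power diagrams (Aurenhammer, 1987) and from Sohler & Woodruff (2018).

## 2 A FRAMEWORK WITH ONE SAMPLING STAGE

Suppose that sampling leaves $M$ points. The space needed to summarize them depends only polylogarithmically on $M$, and the time spent on them is an additive term in the total. We can therefore overestimate sensitivities by any factor $\mathrm{poly}(d,k)$, and we can recompute everything whenever a point is kept. Only the decision to keep a point has to be fast.

> (1) Estimate the sensitivity of the arriving point by its distance to the lifted centers.
>
> (2) Sample the point with proportional probability. If it is kept, insert it into a low-precision merge-and-reduce structure.
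>
> (3) After each insertion, recompute the lifted centers from the stored coreset.

Figure 2: Outline of the algorithm.

## 3 $(k,z)$-CLUSTERING

This section describes the algorithm. Appendices A–D contain the complete proof.

### 3.1 Sensitivities from Lifted Centers

Let $A$ be a constant-factor solution for the current coreset $S$, with cost about $\Phi$, and let $W_a$ be the weight served by $a\in A$. For every $a$, the sensitivity of a new point $x$ is at most a constant times

$$\frac{\|x-a\|^z}{\Phi}+\frac1{1+W_a}.$$

Place $\hat a$ above $a$ in $\mathbb R^{d+1}$, at height about $(\Phi/(1+W_a))^{1/z}$. Up to constants, the expression becomes $\|x-\hat a\|^z/\Phi$. Thus the distance to the lifted set $\hat A$ bounds the sensitivity from above.

Lifting costs each cluster only $O(\Phi)$, so $\hat A$ is itself a set of at most $k$ centers with cost $O(k\Phi)$. Substituting it into the definition of sensitivity shows that the same distance gives a lower bound.

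### 3.2 Fast Updates by Searching on a Line

We need the distance to $\hat A$ only within a factor $\mathrm{poly}(d,k)$. We choose a direction that roughly preserves the pairwise distances in $\hat A$ and sort $\hat A$ along it. The procedure $\mathrm{Near}(x)$ returns the center whose projection is closest to that of $x$.

Algorithm 1 uses an integer $\lambda=\Theta(dkL/\varepsilon^2)$. It also calls $\mathrm{Insert}$ (Algorithm 2), which updates the coreset $S$ and the solution $A$.

**Algorithm 1** Sampling by distance to lifted centers

1. Store the stream exactly, with multiplicities, until $k+1$ distinct points have appeared. Insert these $k+1$ weighted points and call Rebuild.
2. For each later point $x_t$:
   - Set $\sigma_t\leftarrow\|x_t-\mathrm{Near}(x_t)\|^z/\Phi$.
   - Let $w_t$ be the largest power of two that is at most $\max(1,1/(\lambda\sigma_t))$.
   - With probability $1/w_t$, insert $x_t$ with weight $w_t$ and call Rebuild.

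*Rebuild:* Choose a power of two $\Phi$ with $\mathrm{cost}(S,A)\le\Phi\le4\,\mathrm{cost}(S,A)$. Compute $\hat A$ (Lemma B.2) and build Near for it (Lemma C.1).

**Theorem 3.1.** *Suppose $k,1/\varepsilon\le n$, and let $R=2dkL/\varepsilon$ and $q=\max(4,z+2)$. With probability at least $0.99$, Algorithm 1 holds a $(1+\varepsilon)$-coreset of every prefix, takes total time $O(n(d+\log k))+\mathrm{poly}(R)$, and uses $O(dkL)+dk\varepsilon^{-q}\,\mathrm{polylog}(R)$ bits.*

Theorem 1.1 follows on dividing the space by $L$, since $\log^cR=O(\log^c(2dk/\varepsilon)+L)$ for every constant $c$. If $k>n$ or $1/\varepsilon>n$, the whole stream fits in $O(dk/\varepsilon)$ words and we store it.

## A PRELIMINARIES

We write $f\lesssim g$ for $f=O(g)$, with constants depending only on $z$. We use $(u+v)^z\lesssim u^z+v^z$ for $u,v\ge0$ without comment. We may assume $\varepsilon\le1/2$, and we put $\eta=c\varepsilon$ for a sufficiently small constant $c>0$.

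The stream is fixed in advance, and $n$ and $\Delta$ are known. Word arithmetic, finding the leading bit of a word, and drawing a random word take constant time. Square roots are evaluated to $O(L)$ bits.

A weighted set is a finite list of points of $\mathbb R^d$ with positive weights. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. A *query* is a nonempty set of at most $k$ points of $\mathbb R^{d+1}$. **From here on, coresets must preserve the cost of all such queries.** This only strengthens the theorem. Sending a single center to infinity shows that a $(1+\varepsilon)$-coreset also preserves total weight within $1\pm\varepsilon$.

Let $\mathrm{OPT}(S)$ be the least cost of a query. It is attained in $\mathbb R^d$, since projecting centers onto $\mathbb R^d$ cannot increase the cost.

Let $X_t=(x_1,\dots,x_t)$, and let $t_0$ be the first time that $k+1$ distinct points have appeared. In any query, two of these integer points share a nearest center, so one of them is at distance at least $1/2$ from it. Therefore

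$$\mathrm{OPT}(X_{t_0})\ge2^{-z}.\tag{1}$$

We use two offline results.

**Theorem A.1** (Gupta & Tangwongsan, 2008). *Given a weighted set $S$, single-swap local search finds in polynomial time a set $A$ of at most $k$ points of $S$ with $\mathrm{cost}(S,A)\lesssim\mathrm{OPT}(S)$.*

**Theorem A.2** (Cohen-Addad et al., 2021, Theorem 1, Corollary 2 and Section 12). *Given $N$ weighted points in a Euclidean space and $\alpha,\delta\in(0,1/2)$, a polynomial-time algorithm selects at most $k\alpha^{-q}\,\mathrm{polylog}(Nk/(\alpha\delta))$ of them and gives them positive weights. With probability at least $1-\delta$, the result is a $(1+\alpha)$-coreset.*

We apply Theorem A.2 in $\mathbb R^{d+1}$, and take its initial solution from Theorem A.1.

**Remark A.3** (Implementation). Let $m$ be the size bound in Theorem A.2 and $w_{\min}$ the least input weight. That algorithm treats weighted points as implicit copies of weight $\Theta(\alpha w_{\min})$, so its output weights are at least $w_{\min}/\mathrm{poly}(m)$. After adjusting $\alpha$ by a constant factor, we may write each with $O(\log(1/\alpha))$ significant bits.

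Both algorithms can read a compressed input one point at a time. Local search stores $k$ indices and evaluates a swap by a scan. The coreset algorithm divides clusters into rings and rings into groups, moves some points to their centers, and samples independently from the remaining groups. Each membership test, probability and output weight is given by a constant number of nested sums over the input, which we recompute when needed. Its dimension reduction multiplies input points by a sign matrix with at most $m$ rows, and we recompute those coordinates too. The time remains polynomial, and the working memory is $O(d+k)$ numbers plus $O(dm)$ bits.

## B $(k,z)$-CLUSTERING I: SENSITIVITY AS A DISTANCE

For a weighted set $S$ with $\mathrm{OPT}(S)>0$ and a point $x\in\mathbb R^d$, define

$$s(x,S)=\sup_{\text{queries }C}\ \frac{\mathrm{dist}(x,C)^z}{\mathrm{cost}(S,C)+\mathrm{dist}(x,C)^z}.$$

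For $t>t_0$, the *online sensitivity* of $x_t$ is $s_t=s(x_t,X_{t-1})$.

Call $(A,\Phi)$ an *approximate solution* for $S$ if $A\subset\mathbb R^d$ is a query and $\mathrm{cost}(S,A)\le\Phi\lesssim\mathrm{OPT}(S)$. Each point is served by its nearest center in $A$, with ties broken in a fixed order. Let $W_a$ be the weight served by $a$.

**Lemma B.1.** *If $(A,\Phi)$ is an approximate solution for $S$, then for all $x\in\mathbb R^d$ and $a\in A$,*

$$s(x,S)\lesssim\frac{\|x-a\|^z}{\Phi}+\frac1{1+W_a}.$$

*Proof.* Since $s(x,S)\le1$, we may assume $W_a\ge1$. Fix a query $C$, and note that $\Phi\lesssim\mathrm{cost}(S,C)$. Every $y$ satisfies $\mathrm{dist}(a,C)^z\lesssim\|y-a\|^z+\mathrm{dist}(y,C)^z$. Taking the weighted sum over the points served by $a$ gives

$$W_a\,\mathrm{dist}(a,C)^z\lesssim\Phi+\mathrm{cost}(S,C)\lesssim\mathrm{cost}(S,C).$$

Hence

$$\frac{\mathrm{dist}(x,C)^z}{\mathrm{cost}(S,C)}\lesssim\frac{\|x-a\|^z+\mathrm{dist}(a,C)^z}{\mathrm{cost}(S,C)}\lesssim\frac{\|x-a\|^z}{\Phi}+\frac1{W_a},$$

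and $1/W_a\le2/(1+W_a)$. □

The next lemma is the central step.

**Lemma B.2** (Lifted centers). *Let $(A,\Phi)$ be an approximate solution for $S$. For $a\in A$, let $h_a$ be $(\Phi/(1+W_a))^{1/z}$ rounded up to a power of two. Put $\hat a=(a,h_a)$ and $\hat A=\{\hat a:a\in A\}$. For every $x\in\mathbb R^d$, the number $u=\mathrm{dist}(x,\hat A)^z/\Phi$ satisfies*

$$\frac{\min(1,u)}{k}\lesssim s(x,S)\lesssim u.$$

*Proof.* Let $\hat a$ be the point of $\hat A$ nearest to $x$. Since $\|x-\hat a\|\ge\max(\|x-a\|,h_a)$, both terms in Lemma B.1 are at most $u$. This is the upper bound.

For the lower bound, serve the cluster of each $a$ by $\hat a$. This gives

$$\mathrm{cost}(S,\hat A)\lesssim\mathrm{cost}(S,A)+\sum_{a\in A}W_ah_a^z\lesssim k\Phi.$$

Taking $C=\hat A$ in the definition of sensitivity yields $s(x,S)\ge u/(O(k)+u)\gtrsim\min(1,u)/k$. □

Lemma B.1 also bounds the total online sensitivity.

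**Lemma B.3.** $\sum_{t>t_0}s_t\lesssim kL^2$.

*Proof.* For $t>t_0$, the value $\mathrm{OPT}(X_{t-1})$ is nondecreasing and lies in $[2^{-z},n(d\Delta)^z]$. These times therefore split into $O(L)$ intervals, on each of which $V\le\mathrm{OPT}(X_{t-1})<2V$ for some $V$.

Let $T$ be the last time of one interval, and let $A$ be optimal for $X_{T-1}$. Then $(A,2V)$ is an approximate solution for $X_{t-1}$ throughout the interval. For each $t<T$ in the interval, apply Lemma B.1 with the center $a$ that serves $x_t$.

The first terms sum to at most $\mathrm{cost}(X_{T-1},A)/(2V)\le1$. If $x_t$ is the $j$-th point served by $a$, its second term is $1/j$, so the second terms sum to at most $k(1+\ln n)$. Since $s_T\le1$, the interval contributes $O(kL)$. □

## C $(k,z)$-CLUSTERING II: FAST SAMPLING

We first construct the procedure Near. Put $D=d+1$ and $\kappa=5k^2D$.

**Lemma C.1.** *Let $P$ be a query whose coordinates are $O(L)$-bit fixed-point numbers. In expected time $O(dk^2)$ we can build a structure of $O(dk)$ words that, for every $x\in[\Delta]^d$, returns in time $O(d+\log k)$ a point $p\in P$ with $\|x-p\|\le\kappa\,\mathrm{dist}(x,P)$.*

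*Proof.* Draw $g$ uniformly from $\{1,\dots,k^2\}^D$, repeating until

$$|\langle g,p-p'\rangle|\ge\tfrac12\|p-p'\|_\infty\qquad\text{for all }p,p'\in P.\tag{2}$$

For a distinct pair, fix every entry of $g$ except one at which $p-p'$ is largest in absolute value. The possible inner products are then spaced $\|p-p'\|_\infty$ apart, so at most one violates (2). A draw thus fails with probability at most $\binom k2/k^2<1/2$.

Sort $P$ by $\langle g,p\rangle$. Given $x$, compute $\langle g,x\rangle$ and find by binary search the $p$ minimizing $|\langle g,x-p\rangle|$. If $p^*$ is a true nearest point, then

$$\frac{\|p-p^*\|}{2\sqrt D}\le|\langle g,p-p^*\rangle|\le2|\langle g,x-p^*\rangle|\le2k^2\sqrt D\,\|x-p^*\|.$$

Hence $\|x-p\|\le(1+4k^2D)\|x-p^*\|$. □

We next show that any overestimate of the sensitivity is a valid sampling rate. Let $\gamma$ be a sufficiently large constant multiple of $dkL/\eta^2$.

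**Lemma C.2.** *Suppose each $w_t\in[1,n]$ is determined by the history before time $t$, with $w_t=1$ for $t\le t_0$ and $w_t\le\max(1,1/(\gamma s_t))$ for $t>t_0$. Keep $x_t$ with probability $1/w_t$ and give it weight $w_t$. With probability at least $0.999$, for every $t$ the points $Y_t$ kept so far form a $(1+O(\eta))$-coreset of $X_t$.*

*Proof.* Only $t>t_0$ needs proof. Write $Q_t(C)=\mathrm{cost}(Y_t,C)/\mathrm{cost}(X_t,C)$.

*One query.* Fix $t$ and $C$, and put $c_i=\mathrm{dist}(x_i,C)^z/\mathrm{cost}(X_t,C)$ for $i\le t$. These numbers are deterministic and sum to $1$, and $c_i\le s_i$ for $i>t_0$. Let $\xi_i$ indicate that $x_i$ is kept, and put $Z_i=(w_i\xi_i-1)c_i$. Then $Q_t(C)-1=\sum_iZ_i$.

Either $w_i=1$ and $Z_i=0$, or $w_ic_i\le1/\gamma$. Given the past, $Z_i$ therefore has mean zero, absolute value at most $1/\gamma$, and variance at most $c_i/\gamma$. Take $\theta=\pm\eta\gamma/2$. Since $e^v\le1+v+v^2$ for $|v|\le1$,

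$$\mathbb E[e^{\theta Z_i}\mid\text{past}]\le e^{\theta^2c_i/\gamma},\qquad\text{and so}\qquad\mathbb E\,e^{\theta\sum_iZ_i}\le e^{\theta^2/\gamma}.$$

Markov's inequality gives $\Pr[|Q_t(C)-1|>\eta]\le2e^{-\eta^2\gamma/4}$.

*All queries.* Put $r=d\Delta/\eta$, so that every input point has norm at most $\eta r$. Take an $(\eta/n^2)$-net of size $2^{O(dL)}$ for the ball of radius $3r$ about the origin in $\mathbb R^D$. Let $\mathcal F$ consist of all queries contained in the net, together with one query $C_0$ satisfying $\mathrm{dist}(0,C_0)\ge r$. Then $|\mathcal F|=2^{O(dkL)}$. By a union bound, with probability at least $0.999$ we have $Q_t(C)=1\pm\eta$ for all $t>t_0$ and $C\in\mathcal F$. Assume this, and let $C$ be any query.

If $\mathrm{dist}(0,C)\ge r$, every input point is at distance $(1\pm\eta)\,\mathrm{dist}(0,C)$ from $C$. So $Q_t(C)$ is within a factor $1\pm O(\eta)$ of the ratio of the total weights of $Y_t$ and $X_t$. The same holds for $C_0$, and hence $Q_t(C)=1\pm O(\eta)$.

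Otherwise, centers of norm greater than $3r$ serve no input point. Delete them and move the others to the net, obtaining $C'\in\mathcal F$. Both $X_t$ and $Y_t$ have total weight at most $n^2$, so by Minkowski's inequality the $z$-th root of either cost changes by at most $\eta$. Both sets contain $X_{t_0}$, so these roots are at least $1/2$ by (1). Thus $Q_t(C)=(1\pm O(\eta))\,Q_t(C')=1\pm O(\eta)$. □

## D $(k,z)$-CLUSTERING III: STORAGE AND THE MAIN THEOREM

It remains to store a sampled stream of length at most $M$, where $2\le M\le\mathrm{poly}(R)$. Set

$$H=\lceil\log_2M\rceil,\qquad\alpha=\frac\eta H,\qquad\delta=\frac1{1000M},\qquad\rho=\frac\eta M.$$

Choose $m=k\varepsilon^{-q}\,\mathrm{polylog}(R)$ so that Theorem A.2, with parameters $\alpha$ and $\delta$, reduces any set of at most $3m$ points to at most $m$ points.

Let $\mathrm{trunc}$ round a number toward zero to $1+\lceil\log_2(1/\rho)\rceil$ significant bits, so that its relative error is at most $\rho$. On vectors it acts coordinatewise. The coreset $S$ is the union of buffers $B_0,B_1,\dots$, which are initially empty.

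**Algorithm 2** $\mathrm{Insert}(x,w)$

1. Append $x$ to $B_0$ with weight $\mathrm{trunc}(w)$.
2. For $i=0,1,\dots$: if $|B_i|\ge2m$, apply Theorem A.2 to $B_i$, append the result to $B_{i+1}$, and empty $B_i$.
3. Compute $A$ from $S$ by Theorem A.1. Replace each $y\in S$ by $y'=a+\mathrm{trunc}(y-a)$, where $a\in A$ serves $y$. Store $y'$ as the index of $a$ and the truncated offset.

**Lemma D.1.** *Suppose at most $M$ points of $[\Delta]^d$ are inserted, with integer weights in $[1,n]$. Each insertion may depend on the earlier states. With probability at least $0.999$, the following hold for every insertion:*

- *Afterward, $S$ is a $(1+O(\eta))$-coreset of the inserted points, and $\mathrm{cost}(S,A)\lesssim\mathrm{OPT}(S)$.*
- *It takes $\mathrm{poly}(R)$ time and $O(dkL)+dk\varepsilon^{-q}\,\mathrm{polylog}(R)$ bits.*

*Proof.* Every buffer always has fewer than $3m$ points. A reduction at least halves its input, so $B_i$ receives at most $M/2^i$ points in total, and only $B_0,\dots,B_H$ are used. Each reduction lowers $|S|$, so there are at most $M$ of them. They use fresh randomness, so all succeed with probability at least $1-M\delta=0.999$. Assume that they do.

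*Rounding.* Each coordinate of $y'$ is an integer between those of $a$ and $y$, so all points stay in $[\Delta]^d$. Also $\|y-y'\|\le\rho\,\mathrm{dist}(y,A)$. For any query $C$, the mean value theorem gives

$$\begin{aligned}\sum_{y\in S}w(y)\left|\mathrm{dist}(y',C)^z-\mathrm{dist}(y,C)^z\right|&\le z\rho\sum_{y\in S}w(y)\big(\mathrm{dist}(y,C)+\mathrm{dist}(y,A)\big)^z\\&\lesssim\rho\,\mathrm{cost}(S,C).\end{aligned}\tag{3}$$

In particular, $A$ is still a constant-factor solution after rounding.

*Accumulated error.* Let $Y$ be the inserted points with their truncated weights. This truncation changes every cost by a factor $1\pm\rho$. Fix $C$ and define

$$P_+=\sum_{i=0}^H\frac{\mathrm{cost}(B_i,C)}{(1+\alpha)^i},\qquad P_-=\sum_{i=0}^H\frac{\mathrm{cost}(B_i,C)}{(1-\alpha)^i}.$$

All denominators are $1\pm O(\eta)$, so both sums equal $(1\pm O(\eta))\,\mathrm{cost}(S,C)$.

Step 1 adds the same amount to $P_+$, $P_-$ and $\mathrm{cost}(Y,C)$. Step 2 cannot increase $P_+$ or decrease $P_-$. By (3), Step 3 changes each by a factor $1\pm O(\rho)$. Induction gives

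$$P_+\le(1+O(\rho))^M\,\mathrm{cost}(Y,C),\qquad P_-\ge(1-O(\rho))^M\,\mathrm{cost}(Y,C).$$

Since $M\rho=\eta$, we obtain $\mathrm{cost}(S,C)=(1\pm O(\eta))\,\mathrm{cost}(Y,C)$.

*Resources.* The old centers, the new centers and the arriving point are stored exactly, in $O(dkL)$ bits. Every other point consists of a center index, $d$ offset coordinates and a weight.

An offset coordinate needs a sign, $O(\log R)$ significant bits and an $O(\log L)$-bit exponent. Weights are at least $m^{-O(H)}$ by Remark A.3, and at most $2Mn$ because total weight is approximately preserved. They too take $O(\log R)$ bits in floating point. The buffers therefore use $O(mHd\log R)$ bits.

By Remark A.3, the offline routines run on this representation in $\mathrm{poly}(R)$ time. They use $O(dm)$ further bits and $O(d+k)$ numbers of $O(L)+\mathrm{polylog}(R)$ bits each. □

We can now analyze Algorithm 1.

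*Proof of Theorem 3.1.* In Step 1, we recognize repeated points by applying Lemma C.1 to the distinct points seen so far. If $x$ is among them, the structure returns $x$. This takes $O(d+\log k)$ time per arrival and at most $k$ rebuilds, and the summary is exact. If Step 1 never ends, only the time bound in the last paragraph is needed.

Let the integer $\lambda\ge3$ be a sufficiently large constant multiple of $\gamma$. Then let $M$ be a sufficiently large constant multiple of $\lambda\kappa^zk^2L^2$, so that $M\le\mathrm{poly}(R)$. Put $w_t=1$ for $t\le t_0$. Let $\tau$ be the first time, if any, at which one of the following happens:

- (a) an $(M+1)$-st insertion is requested;
- (b) the conclusion of Lemma D.1 fails;
- (c) the conclusion of Lemma C.2 fails for $Y_t$.

For the analysis, stop the algorithm at $\tau$ and put $w_t=1$ for $t>\tau$.

*The sampling rates.* Let $t_0<t\le\tau$. When $x_t$ arrives, $S$ is a $(1+O(\eta))$-coreset of $Y_{t-1}$, which is a $(1+O(\eta))$-coreset of $X_{t-1}$. By the choice of $\eta$, the set $S$ is a $(1+\varepsilon)$-coreset of $X_{t-1}$. Hence $\mathrm{OPT}(S)\ge2^{-z-1}$, the total weight of $S$ is at most $2n$, and $s(x_t,S)$ is within a factor $2$ of $s_t$.

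In particular, the heights $h_a$ lie between $2^{-O(L)}$ and $2^{O(L)}$, so Lemma C.1 applies to $\hat A$. Together with Lemma B.2, it gives

$$s_t\lesssim\sigma_t\qquad\text{and}\qquad\min(1,\sigma_t)\lesssim k\kappa^zs_t.\tag{4}$$

*Correctness.* The first inequality in (4) and the choice of $\lambda$ give $w_t\le\max(1,1/(\gamma s_t))$. Moreover, $\sigma_t\ge\min_ah_a^z/\Phi\ge1/(1+2n)$, so $w_t\le n$. The stopped process thus meets the hypotheses of Lemma C.2 at every time, and (c) has probability at most $0.001$. By Lemma D.1, so does (b).

For $t_0<t\le\tau$, the second inequality in (4) gives

$$1/w_t\le2\lambda\min(1,\sigma_t)\lesssim\lambda k\kappa^zs_t.$$

By Lemma B.3, the expected number of insertions requested through time $\tau$ is at most $k+1+O(\lambda\kappa^zk^2L^2)\le M/1000$. By Markov's inequality, (a) has probability at most $0.001$. So with probability at least $0.997$ the algorithm is never stopped, and it holds a $(1+\varepsilon)$-coreset at every time.

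*Space and time.* Beyond Lemma D.1, we store $\Phi$, the cluster weights, $\hat A$ and the search structure. These fit within the same space bound.

Each arrival needs one call to Near and one squared distance, which take $O(d+\log k)$ time. Since $\Phi$ is a power of two, $w_t$ is obtained in constant time from the $O(L)$-bit number $\lambda^2\|x_t-\mathrm{Near}(x_t)\|^{2z}$. Sampling uses $\log_2w_t\le L$ random bits.

All other work consists of at most $M$ insertions and $M+k$ rebuilds. It takes $\mathrm{poly}(R)$ time in expectation, and hence $\mathrm{poly}(R)$ time with probability at least $0.999$. The total failure probability is at most $0.004$. □
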